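# Estimating the Efficiency of Idealized Clause Learning Takes Nearly One Step per Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clause-learning procedure for satisfiability in an idealized form: first-UIP learning, exact VSIDS scores with ties broken by variable number, phase saving, glue clauses retained, and no preprocessing. We show that this procedure is a universal computer with nearly linear overhead. Let $N$ be its number of conflicts on a formula $F$. We deduce, without any unproved hypothesis, that no deterministic algorithm can always estimate $N$, even to within a fixed power, in time $N^{1-\varepsilon}|F|^{O(1)}$. Unless P = NP, no deterministic algorithm can solve all satisfiable formulas in that time either. Both results extend to randomized algorithms (the second with RP in place of P) if the procedure propagates in random order. They extend for every order if subexponentially secure pseudorandom functions exist.

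---

Anyone who starts a long combinatorial search would like to know when it will finish. Knuth [13] showed that a single random path through a backtrack tree gives an unbiased estimate of the total cost, and he found that a few paths are usually enough. His method works because the fate of a node depends only on the path that leads to it. He observed that it does not carry over directly to branch and bound, where the search remembers one number from its past.

Today's satisfiability programs remember a new clause from every dead end. Knuth's estimator has been adapted to run during a search (Kilby, Slaney, Thiébaux, and Walsh [12]) and tried on learning programs (Haim and Walsh [8]), and statistical predictors have been trained (see [10]). None of these methods comes with a guarantee for clause learning. Can the cost of such a search be predicted by any method that is much faster than the search itself?

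We shall prove that in the worst case it cannot, for the idealized procedure of Section 2. The reason is that a small formula can make the procedure execute an arbitrary program, with its learned clauses serving as a random-access memory. The simulation is efficient enough to rule out every exponent below 1. No such unconditional theorem can be proved for ordinary backtracking without proving P ≠ NP, because tree sizes can be approximated within the polynomial hierarchy (Stockmeyer [21]).

The closest earlier result appears to be due to Berkholz [3]. Motivated by the problem of predicting a width-based proof search that takes $n^{O(k)}$ steps, he proved that resolution width $k$ cannot be decided in time $O(n^{(k-3)/12})$ on a multitape Turing machine. Atserias and Müller [1] showed that the length of the shortest refutation is NP-hard to approximate. Vinyals [22] and Samar, Vinyals, and Ganesh [20] analyzed runs of VSIDS on particular formulas. The idea of making a fixed algorithm perform a foreign computation is known from the simplex method [4, 7].

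Section 1 shows how a learned clause stores a bit, and Section 2 defines the procedure. Section 3 proves the simulation theorem, and Section 4 applies it to estimation. Section 5 treats faster solving and randomized algorithms. Section 6 explains the limits of the results.

## 1. A small example.

Consider the four clauses

$$f\vee\bar a_1\vee c,\qquad f\vee a_1\vee c,\qquad f\vee\bar c\vee\bar a_2,\qquad f\vee\bar c\vee a_2 .$$

They imply $f$, but a program that only propagates unit clauses will not notice this. Whatever values we give to the "address" $a_1a_2$, the clauses reduce to $f\vee c$ and $f\vee\bar c$.

Suppose the address is 10 and the program tries $f=0$. It reaches a contradiction and learns the clause $f\vee\bar a_1\vee a_2$. From then on the address 10 makes $f$ true by propagation, and the other three addresses do not. The program has marked one cell of a memory. With two copies of this device it can record a 0 or a 1, and with $r$ address variables it has $2^r$ cells.

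The difficulty is to make the program read and write exponentially many cells in a prescribed order, although it chooses its own variables, restarts when it likes, and forgets most of what it learns.

## 2. The general learning procedure.

The procedure is given a formula $F$ in conjunctive normal form, with numbered variables. It keeps a *trail*, which lists the literals that are currently true. Each of these is either a *decision* or is forced by a clause called its *reason*. The *level* of a literal is the number of decisions up to and including it.

Every variable has a *score* and a *saved value*. Both are initially 0, and the saved value is updated whenever the variable is assigned. A clause is *pending* if it has no true literal and at most one unassigned literal.

**Step C1.** [Initialize.] Make the trail empty.

**Step C2.** [Propagate.] If no clause is pending, go to C4. Otherwise choose a pending clause $C$. If $C$ has an unassigned literal, append that literal with reason $C$ and repeat this step. If not, a *conflict* has occurred; go on to C3.

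**Step C3.** [Learn.] If there are no decisions, stop; $F$ is unsatisfiable. While $C$ has two or more literals of the current level, resolve it with the reason of the latest one. Add $\omega_i$ to the score of every variable that has occurred in $C$ during this analysis, where $i$ is the number of the conflict. Optionally shorten $C$ as explained below, and add it to the clauses. Erase all levels above the second highest level in $C$ (above 0 if $C$ has one literal). Append the unassigned literal of $C$ with reason $C$, and return to C2.

**Step C4.** [Tidy up.] Skip this step unless a conflict has occurred since it was last reached. Optionally delete learned clauses that are not reasons on the trail and that had more than two levels when they were learned. Then optionally *restart*, by erasing all positive levels.

**Step C5.** [Decide.] If all variables are assigned, stop with a solution. Otherwise take an unassigned variable of highest score, the lowest-numbered in case of ties. Give it its saved value as a decision, and return to C2.

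Shortening may remove a literal of a lower level if it is not a decision and every chain of reasons from it back to a decision meets another variable of $C$. The shortened clause follows from $C$ and the reasons on those chains.

The weights may be any numbers with $0\le\omega_1\le\omega_2\le\cdots$. The choice $\omega_i=\rho^{-i}$ is the VSIDS rule with decay factor $\rho$, and $\omega_i=0$ gives a static order. All the ingredients are standard: first-UIP learning and scores [6, 15, 17], saved values [19], and the protection of two-level or "glue" clauses [2].

A *solver* is any way of making the choices left open above. It is a *random-order* solver if Step C2 chooses uniformly among the pending clauses. The *cost* of a run is one more than its number of conflicts. We write $N(F)$ for the cost on $F$, or for the median cost if the solver uses chance.

## 3. A formula that runs a program.

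A *machine* $M$ consists of a state register, a Boolean circuit, and a memory of one-bit cells addressed by a field of the register. Register and memory are initially zero. In one step the circuit receives the state, the addressed bit, and possibly a random bit. It produces a new bit for that cell and a new state. Some state bits hold the output, and one signals that the machine stops. The size $|M|$ counts register bits and gates.

All algorithms below run on random-access machines with logarithmic cost. We use a routine fact about them. Given an algorithm, an input of length $n$, and a number $\ell$, we can build in time $(n+\ell)^{O(1)}$ a machine that imitates the first $2^\ell$ steps of the algorithm, using between 1 and $(n+\ell)^{O(1)}$ steps for each.

**Theorem 1.** *Let $\varphi$ be a set of nonempty clauses on the output variables of a machine $M$. In time polynomial in $|M|$, $\ell$, and $|\varphi|$ we can construct a formula $F(M,\ell,\varphi)$ with the following properties.*

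(i) *Its solutions, restricted to the output variables, are exactly the solutions of $\varphi$.*

(ii) *Suppose that $M$ is deterministic and stops after $T<2^\ell$ steps, with an output that satisfies $\varphi$. Then every solver finds a solution extending that output, at a cost between $T$ and $T(|M|+\ell)^{O(1)}$.*

(iii) *If $M$ uses random bits, its runs can be coupled with those of any random-order solver so that* (ii) *holds run by run.*

We first put the machine into a form that writes each cell only once. A *table* is a partial function from $r$-bit addresses to bits, initially empty. A *table program* is a circuit that is evaluated once in each round $t=0,1,2,\dots$, with the digits of $t$ as input.

Besides ordinary gates with two distinct inputs, the circuit has one lookup gate $v_j$ for each table $j$. The inputs of $v_j$ are distinct ordinary gates $e_j,a_{j1},\dots,a_{jr}$. If $e_j=0$ then $v_j=0$. Otherwise $v_j$ is the entry of table $j$ at address $a_j=a_{j1}\dots a_{jr}$, and this entry must exist.

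Ordinary gates $h$, $w_{jb}$, and $o_{ib}$, for $b\in\{0,1\}$, determine what happens in the round.

- If $h=1$ the program stops. All $w_{jb}$ and $o_{ib}$ must then be 0.
- Otherwise exactly one table $j$ has $w_{j0}=1$ or $w_{j1}=1$. It must have $e_j=0$ and no entry at $a_j$. That entry becomes the bit $b$ with $w_{jb}=1$, or a random bit if both gates are 1.
- If $o_{ib}=1$, the $i$-th output (initially 0) becomes $b$. The gates $o_{i0}$ and $o_{i1}$ are never both 1.

**Lemma 1.** *From $M$ and $\ell$ we can construct, in time polynomial in $|M|$ and $\ell$, a table program and a number $R\le(|M|+\ell)^{O(1)}$ with this property. If $M$ stops after $T<2^\ell$ steps, the program stops with the same output in a round $t^*$, where $T\le t^*<RT$. The random bits of the program are those of $M$.*

*Proof.* We use a persistent trie (compare [5]). Step $\tau\ge1$ of $M$ gets a record of fixed length $L\ge2$. The record lists the random bit if there is one, the address used, the bit written, some pointers $P_i$, and the new state, with the stop bit last. Pointer $P_i$ names the latest earlier step whose address first differs from this one in position $i$. It is 0 if there is no such step.

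To find the latest step before $\tau$ whose address begins with a string $\pi$, start at record $\tau-1$. If the current address first disagrees with $\pi$ in position $i$, follow $P_i$. This skips no step whose address begins with $\pi$, and it lengthens the agreement. Hence the search ends after at most $|\pi|$ moves.

Such searches give the bit read at step $\tau$ and all the new pointers. Number the bits of all records consecutively from 0. Apart from the random bits, bit $p$ is then computed from $p$ by a circuit of polynomial size, with some number $m\ge1$ of successive lookups of earlier bits.

Use tables $0,1,\dots,m$, and give $m+1$ rounds to each bit $p$. The first round generates the bit, making its $j$-th lookup in table $j$, and writes it at address $p$ of table 0. It also sets the corresponding output if this is an output bit. If it is a stop bit equal to 1, the program stops instead. The other $m$ rounds copy the bit from table 0 to address $p$ of tables $1,\dots,m$.

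The circuit is acyclic, since $e_0$ and $a_0$ depend only on $t$. We have $t^*=(TL-1)(m+1)$, so we may take $R=L(m+1)$. ∎

We shall build the formula from clauses that propagate in one direction only. Let $P$ be a set of literals, the *premises*, and let $\lambda$ be a literal or the constant $\bot$ (false). The *rule* $P\Rightarrow\lambda$ stands for the two clauses

$$\bar P\vee u,\qquad \bar P\vee\bar u\vee\lambda .$$

Here $\bar P$ is the disjunction of the negated premises, and $u$ is a variable private to this rule.

**Lemma 2.** *Suppose that $u$ is not a decision and occurs in no other clause. Then a clause of the rule can be pending only if all premises are true, and it can be false only if $\lambda$ is also false. If the premises are true and neither clause is pending, then $\lambda$ is true.*

*Proof.* If $u$ is unassigned, a pending clause must have all its other literals false. If $u$ is assigned, one of the two clauses was its reason, so the premises precede it on the trail. This proves the first assertion. The first clause can be false only if the second has forced $\bar u$, so in either case a false clause requires $\lambda$ to be false. The last assertion is immediate. ∎

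Choose $k\ge2$ minimal with $2^{k-1}\ge2^\ell R$. A number $s<2^k$ has binary digits $s_1\dots s_k$, most significant first, and we put $s_0=0$. Position $i$ is *open* if $s_i=0$. Let $G(s)$ be the Gray code assignment

$$x_0=0,\qquad x_i=s_{i-1}\oplus s_i\quad(1\le i\le k).$$

The values $x_0,\dots,x_i$ and the digits $s_0,\dots,s_i$ determine each other, and $x_1\oplus\dots\oplus x_k=s_k$. Moreover $G(s+1)$ differs from $G(s)$ only at the last open position of $s$.

Round $t$ will take place under the assignment $G(2t)$, so we add gates to the table program that compute $t$ from $x_1,\dots,x_k$. Every gate becomes a variable, and the output variables are called $y_i$. Write $x^1=x$ and $x^0=\bar x$. Let $q_k$ mean $x_k$, and let $q$ mean $q_1$. The following rules are taken for all $\alpha,\beta,b\in\{0,1\}$, and **each has $\bar x_0$ as an additional premise**:

$$q_{i+1}^\alpha,\ x_i^\beta\Rightarrow q_i^{\alpha\oplus\beta}\qquad(1\le i<k);\tag{1}$$

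$$\bar q,\ g_1^\alpha,\ g_2^\beta\Rightarrow g^{\,g(\alpha,\beta)}\qquad\text{for each ordinary gate $g$ with inputs $g_1,g_2$};\tag{2}$$

$$\bar e_j\Rightarrow\bar v_j;\qquad e_j,\ f_{jb}\Rightarrow v_j^b;\qquad o_{ib}\Rightarrow y_i^b;\tag{3}$$

$$\bar d,\ w_{jb}\Rightarrow\bar f_{jb};\qquad w_{jb},\ f_{jb}\Rightarrow d;\tag{4}$$

$$\bar q,\ d,\ x_k^\alpha\Rightarrow\bot;\qquad q\Rightarrow\bar d;\qquad q,\ \bar d,\ x_k^\alpha\Rightarrow\bot;\tag{5}$$

$$h\Rightarrow z;\qquad z\Rightarrow\bot;\qquad\bar z\Rightarrow\bot.\tag{6}$$

The device of Section 1 becomes the following rules, which do not have the extra premise:

$$\bar f_{jb},\ c_{jb,i-1},\ a_{ji}^\alpha\Rightarrow c_{jb,i}\qquad(1\le i\le r).\tag{7}$$

Here $c_{jb,0}$ is omitted and $c_{jb,r}$ means $\bot$. Finally we add the plain clauses

$$\bar x_0\vee f_{jb},\qquad\qquad\bar x_0\vee\psi\quad\text{for each clause $\psi$ of $\varphi$}.\tag{8}$$

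The variables $x_0,x_1,\dots,x_k,d$ are numbered first, in this order. This completes the definition of $F(M,\ell,\varphi)$.

*Proof of Theorem 1.* The last two rules of (6) imply $x_0$, and then (8) implies $\varphi$. Conversely, making $x_0$ and all $f_{jb}$ true satisfies every rule. This proves (i).

For the rest we need three definitions.

- The *entry clause* for an entry $b$ at address $\alpha_1\dots\alpha_r$ of table $j$ is $f_{jb}\vee a_{j1}^{1-\alpha_1}\vee\dots\vee a_{jr}^{1-\alpha_r}$.
- A *counter clause for $s$* involves only $x_0,\dots,x_k$, contains the literal $x_0$, and is true under $G(s')$ for every $s'\ge s$.
- A trail is *$s$-regular up to $i$* if it consists of the literals of $G(s)$ on $x_0,\dots,x_i$, its decisions are those at the open positions in increasing order, and each other literal lies on the level of the last open position before it.

We claim that each round takes three conflicts. More precisely, let $t\le t^*$ and $s=2t$. Then the solver reaches C4 after exactly $3t$ conflicts, in the following state.

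(a) The trail is empty if $t=0$. Otherwise it is $s$-regular up to the last position that is not open.

(b) The saved values of the $x_i$ are $G(s)$, that of $d$ is 0, and those of the $y_i$ are the program's current outputs.

(c) The variables $x_0,\dots,x_k,d$ have equal scores, and no variable has a higher score.

(d) The learned clauses are the entry clauses of all entries written so far, together with some counter clauses for $s$.

The claim holds for $t=0$. We assume it for $t$ and follow the solver through five stages. No private variable will be decided or enter a learned clause during these stages, so Lemma 2 applies throughout.

*Stage 1: The counter is set.* Every rule has a premise on a variable other than $x_0,\dots,x_{k-1}$. While only those variables are assigned and $x_0$ is not true, it follows that only counter clauses can be pending. None is pending on the empty trail, since each has at least two literals. An empty trail therefore continues with the decision $\bar x_0$.

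Now let $i\ge1$ be open, and suppose that the decisions so far are the literals of $G(s)$ at the open positions before $i$. Anything propagated is true under $G(s')$ for every $s'\ge s$ that begins with $s_1\dots s_{i-1}$. These numbers include $s$ itself and all numbers that begin with $s_1\dots s_{i-1}1$. Hence there is no conflict, and none of $x_i,\dots,x_k$ is propagated.

On the other hand, all of $x_0,\dots,x_{i-1}$ get assigned. This needs proof only after a restart, and then it holds because Step C4 has kept their former reasons. By (b) and (c), the next decision is the literal of $G(s)$ on $x_i$. Since $s$ is even, position $k$ is open. We arrive at a trail that is $s$-regular up to $k$ and ends with the decision on $x_k$.

*Stage 2: The circuit is evaluated.* Rules (1) give $q=0$. Rules (2) and (3) then give every gate its correct value for round $t$, and they assign any outputs that the round sets. To check the lookups, note that no $f_{jb}$ is false. An entry clause therefore acts only when its whole address matches, and it then makes $f_{jb}$ true for the stored bit $b$.

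The second rule of (4) does not apply, because the entry to be written does not yet exist. Thus $d$ stays unassigned, and no rule of (4), (5), or (7) applies. All new literals lie on the level of $x_k$.

Assume for now that $h=0$. There is no conflict, and by (b) and (c) the next decision is $\bar d$.

*Stage 3: An entry is written.* Rule (4) makes $f_{jb}$ false when $w_{jb}=1$. The existing entry clauses of table $j$ are true, since they have other addresses. Rules (7) now run along the address and produce a conflict.

The literal $f_{jb}$ is in the false clause, and its variable was assigned before the chain variables and their private variables. The analysis therefore eliminates exactly those variables and ends with the new entry clause. This clause cannot be shortened, because the reason of each address literal contains the decision variable $x_0$. It has two levels, so it is never deleted. The solver erases the level of $d$ and appends $f_{jb}$.

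If both $w_{j0}$ and $w_{j1}$ are true, the two chains run side by side. The same analysis applies to whichever chain supplies the conflict. Only their clauses in (4) and (7) can be pending, and these are symmetric under exchange of $b=0$ and $b=1$. Hence a random-order solver writes a fair bit, independent of the past. This is the coupling in (iii).

*Stage 4: The last digit changes.* The second rule of (4) gives $d$, and the first rule of (5) gives a conflict. No other rule acquires a full set of premises; in particular $e_j=0$.

The false clause involves $x_0$, $x_k$, $q$, and $d$. All assigned variables outside the counter were propagated after $x_k$, on its level. The analysis therefore eliminates them before it can stop. In doing so it passes through $q_1,\dots,q_{k-1}$, whose reasons bring in $x_1,\dots,x_{k-1}$. It ends with the clause that excludes precisely $G(s)$.

Shortening keeps all decisions and uses only counter clauses. The learned clause is thus a counter clause for $s+1$, and exactly one level is erased. The opposite value of $x_k$ is appended, so the trail is $(s+1)$-regular up to $k$.

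*Stage 5: The counter carries.* Rules (1) now give $q=1$, so the circuit is idle. Rules (5) give $\bar d$ and a conflict. As in Stage 4, the analysis reaches the clause that excludes $G(s+1)$.

Let $i$ be the last open position of $s+1$. We have $1\le i<k$, because $s+1$ is odd and $s+2\le2t^*<2^k$. The analysis goes on to eliminate $x_{i+1},\dots,x_k$ by means of their reasons, which are counter clauses. The result, shortened or not, is a counter clause for $s+2$ that contains all the decision variables. One level is erased and $x_i$ is reversed.

The trail is now as described in (a) for $s+2$, and the argument of Stage 1 shows that nothing is pending. Conditions (b) and (d) have also been restored.

It remains to check (c). Let $\omega\le\omega'\le\omega''$ be the weights of the three conflicts. The variables $x_0,\dots,x_k,d$ take part in exactly the second and third, so they gain $\omega'+\omega''$. The first conflict involves only variables of (7), and the third only variables of (1) and (5). No variable takes part in both, so none gains more than $\omega'+\omega''$. This proves the claim.

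*The last round.* When $h=1$, Stage 2 gives $z$ and a conflict. The solver learns $x_0\vee\bar z$ and returns to level 1, where it appends $\bar z$. A second conflict follows, and the solver learns the unit clause $x_0$. At level 0, clauses (8) make all $f_{jb}$ true. Every rule and every learned clause is now true, and only $\varphi$ remains.

The saved values of the $y_i$ form a solution of $\varphi$. Decisions agree with this solution. So does a propagated literal, since the solution falsifies the other literals of its reason. Thus there are no more conflicts. The cost is exactly $3t^*+3$, which lies between $T$ and $3RT$. ∎

## 4. Why the cost cannot be estimated.

Fix a solver and constants $0<\varepsilon<1$ and $K\ge1$. A *fast estimator* is an algorithm that, for every satisfiable $F$ of finite cost $N=N(F)$, produces within $N^{1-\varepsilon}|F|^K$ steps a number $X$ such that

$$X\le(N|F|)^K\qquad\text{and}\qquad N\le(X|F|)^K.\tag{9}$$

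A randomized estimator need only do this with probability at least 2/3. Condition (9) asks for much less than the right order of magnitude, and the estimator may inspect $F$ in any way it likes.

**Theorem 2.** *No solver of Section 2 has a deterministic fast estimator. No random-order solver has a randomized fast estimator.*

*Proof.* We diagonalize, as in [9]. Given a fast estimator $E$, let $D$ be the following algorithm, whose input is a number $n$ in unary.

**Step D1.** [Describe yourself.] With $\ell=n^4$, build the machine $M_n$ that imitates $D$ on input $n$. Build $F_n=F(M_n,\ell,\emptyset)$.

**Step D2.** [Ask for a forecast.] Run $E$ on $F_n$ for at most $2^n$ steps.

**Step D3.** [Contradict it.] If $E$ has returned a number $X\le2^{n^2}$, count up to $2^{n^3}$. Then stop.

Algorithm $D$ has access to its own text by the recursion theorem. Step D1 only compiles that text, so it takes polynomial time and $|F_n|\le n^{O(1)}$. The machine $M_n$ uses random bits only if $E$ does. For large $n$ it always stops in fewer than $2^\ell$ steps, so Theorem 1 applies.

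Every run of the solver on $F_n$ is therefore of one of two kinds. It is *long*, with cost at least $2^{n^3}$, if the counting takes place. Otherwise it is *short*, with cost at most $2^nn^{O(1)}$.

Suppose that the median run is short. With probability at least 2/3, the estimator stops within $2^{(1-\varepsilon)n}n^{O(1)}<2^n$ steps and returns $X\le2^{Kn}n^{O(1)}\le2^{n^2}$. Then the run is long with probability at least 2/3, a contradiction.

Suppose that the median run is long. With probability at least 2/3, the estimator's eventual answer is at least $2^{n^3/K}/|F_n|>2^{n^2}$. Then the run is short with probability at least 2/3, again a contradiction. ∎

The proof is constructive. From the text of a proposed estimator it produces, for every large $n$, a formula on which that estimator fails.

## 5. Refinements.

We might give up prediction and simply look for a program that is always faster than clause learning. Call an algorithm a *fast substitute* for a solver if it finds a solution of every satisfiable $F$ within $N(F)^{1-\varepsilon}|F|^K$ steps. A randomized substitute must succeed with probability at least 2/3.

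**Theorem 3.** *A solver of Section 2 has a deterministic fast substitute if and only if* P = NP. *A random-order solver has a randomized fast substitute if and only if* RP = NP.

*Proof.* The "if" parts follow by fixing the variables one at a time. For the converse we apply a substitute $A$ repeatedly to its own computation. (Paturi and Pudlák [18] used a related self-application to amplify success probabilities.)

Let $\varphi$ be satisfiable and of length $n$, and put $\ell=n^2$. For $0\le i\le n$ we define a computation $B(\varphi,i)$, and we let $M_i$ be the machine that imitates it. The computation $B(\varphi,0)$ is exhaustive search. For $i>0$, the computation $B(\varphi,i)$ builds $M_{i-1}$ and $F(M_{i-1},\ell,\varphi)$, applies $A$ to that formula, and outputs the resulting solution of $\varphi$.

Machine $M_i$ is compiled from the text of $B$, the formula $\varphi$, and the number $i$. It constructs $M_{i-1}$ in its memory. Hence the sizes of all these machines and formulas are bounded by a single polynomial in $n$, independent of $i$.

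Say that a machine *succeeds in $T$ steps* if it stops with a solution of $\varphi$ by then, with probability at least 2/3. There is a polynomial $Q=Q(n)$ with two properties. First, $M_0$ succeeds in $2^nQ$ steps. Second, if $M_{i-1}$ succeeds in $T$ steps then $M_i$ succeeds in $QT^{1-\varepsilon}$ steps, provided that both bounds are below $2^\ell$. The second property holds because Theorem 1 bounds the median cost of $F(M_{i-1},\ell,\varphi)$ by $Tn^{O(1)}$.

The numbers

$$T_i=Q^{1/\varepsilon}\,2^{\,n(1-\varepsilon)^i}\tag{10}$$

satisfy $T_0\ge2^nQ$ and $T_i=QT_{i-1}^{1-\varepsilon}$, and they are below $2^\ell$ for large $n$. By induction, $M_i$ succeeds in $T_i$ steps. For large $n$ we have $T_n\le2Q^{1/\varepsilon}$, which is polynomial. We can therefore test any $\varphi$ for satisfiability by running $M_n$ that long and checking its output. This test is deterministic if $A$ is. ∎

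One case remains, that of a Monte Carlo algorithm applied to an arbitrary solver. Some hypothesis is needed here, for if BPP = EXP then the cost of any deterministic exponential-time solver can be computed in randomized polynomial time.

A *subexponentially secure pseudorandom function* is a polynomial-time family $g_\kappa:\{0,1\}^\nu\to\{0,1\}$, with keys $\kappa\in\{0,1\}^\nu$, that has the following property for some $\delta>0$ and all large $\nu$. No oracle circuit of size $2^{\nu^\delta}$ distinguishes $g_\kappa$, for random $\kappa$, from a random function with advantage $2^{-\nu^\delta}$.

**Theorem 4.** *If such a function exists, no solver of Section 2 has a randomized fast estimator or a randomized fast substitute.*

*Proof.* Keep the notation of the last proof. Let $M$ be a deterministic machine of size $n^{O(1)}$ that outputs a solution of $\varphi$ in $T<2^{n^2}$ steps. We first show that either kind of algorithm lets us find a solution in $T^{1-\varepsilon}n^{O(1)}$ steps, with failure probability at most $2^{-n}$.

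With a substitute, we interleave $n$ independent runs on $F(M,\ell,\varphi)$ and check their answers.

With an estimator, we form a new machine for each output position $j$ and bit $b$. It runs $M$, and then counts to $2^{n^4}$ unless output $j$ equals $b$. Build its formula with time parameter $n^5$ and an empty set of clauses. Interleave $O(n)$ runs of the estimator on each of these formulas. Accept $b$ as output $j$ when a majority of its runs have returned $X\le2^{n^3}$. By (9) and the Chernoff bound, with probability at least $1-2^{-n}$ every correct bit is accepted in the stated time, and no wrong bit is ever accepted.

Now let $B(\varphi,i)$ apply this procedure to $M_{i-1}$. Supply it with independent keys $\kappa_1,\dots,\kappa_i$ of length $\lceil n^{2/\delta}\rceil$, and let it use successive values of $g_{\kappa_i}$ as its random bits. Each $M_i$ is then deterministic, and the sizes still have a common polynomial bound. Define $T_i$ by (10), with a larger polynomial $Q$.

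Fix keys for which $M_{i-1}$ succeeds in $T_{i-1}$ steps. An oracle circuit of size $2^{O(n)}$ can test whether a given source of bits makes the procedure succeed in time. Hence, for large $n$, the machine $M_i$ succeeds in $T_i$ steps for all but a fraction $2^{-n}+2^{-n^2}$ of the keys $\kappa_i$. Summing over $i$, we find that random keys make $M_n$ succeed in polynomial time with probability $1-o(1)$.

Thus RP = NP. We can then test in randomized polynomial time whether $2\nu$ values of a function are consistent with some key. This distinguishes $g_\kappa$ from a random function, a contradiction. ∎

Theorem 1 also has a positive side. After one fixed re-encoding, clause learning keeps pace with every other algorithm.

**Corollary 1.** *There are a polynomial-time transformation $\varphi\mapsto F_\varphi$, with property* (i) *of Theorem 1, and a constant $c$ such that the following holds. If a deterministic algorithm solves satisfiable formulas $\varphi$ in time $T(\varphi)$, then every solver has $N(F_\varphi)\le T(\varphi)|\varphi|^c$ for all sufficiently long satisfiable $\varphi$.*

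*Proof.* Let $n=|\varphi|$. Following Levin [14], let $M$ interleave exhaustive search with the first $n$ algorithms, stopping at the first verified solution. Take $F_\varphi=F(M,n^2,\varphi)$. ∎

**Corollary 2.** *Let $\theta>0$. Suppose that, for some solver, a quantum or parallel algorithm solves every satisfiable $F$ in time $N(F)^\theta|F|^{O(1)}$. If an* NP *search problem has a deterministic algorithm with running time $T(n)\le2^{n^{O(1)}}$, then it has an algorithm of that same kind with running time $T(n)^\theta n^{O(1)}$.*

*Proof.* Let $\varphi$ be the Cook–Levin formula of the instance. Let $M$ run the given algorithm and extend its witness to a solution of $\varphi$. Apply Theorem 1 with $\ell$ a sufficiently large polynomial. ∎

Ordinary backtracking has a general parallel speedup (Karp and Zhang [11]) and a general square-root quantum speedup (Montanaro [16]). Corollary 2 shows what a quantum bound of $\sqrt N\,|F|^{O(1)}$ for clause learning would entail. It would give a square-root speedup of every such search algorithm, including those based on dynamic programming or on meeting in the middle.

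## 6. Limits of the results.

We have measured cost in conflicts. A straightforward implementation may scan all its learned clauses at each conflict, and so spend about $N^2$ steps. For such an implementation, Theorem 2 does not exclude an estimator whose time lies between $N$ and $N^2$.

For a suitable implementation there is no gap. Take a solver that has bounded integer weights and never shortens or deletes a clause. Let it group its learned clauses by their sets of variables, keeping each group in a dictionary. A group can contain a pending clause only if at most one of its variables is unassigned, and then two lookups find all such clauses. On the formulas of Section 3, in runs that end with a solution of $\varphi$, there are only polynomially many groups. The actual running time is therefore $N|F|^{O(1)}$. Our proofs use no other formulas, so for this solver Theorems 2–4 hold with actual running time in place of $N$. The exponent is then best possible, since one can always run the solver.

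The theorems allow any decay factor, any order of propagation, and any restarts and deletions permitted by Step C4. They do depend on the other details of Section 2. They do not cover rounded scores, other tie-breaking rules, the scoring of learned-clause variables alone, or the resetting of saved values. Nor do they cover preprocessing, which could discover $x_0$ at once from (6).

Finally, these are worst-case statements, and the formulas are artificial. Empirical predictors may remain useful on the families for which they were designed. What we have shown is that a guarantee of speed and accuracy for such a predictor must rest on some property of the formulas, or on some feature of the solver that lies outside Section 2.
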